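# The Price of Conflict Aversion in Multi-task Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient manipulation methods for multi-task learning try to minimize the average loss without damaging individual tasks on the way. Conflict-averse gradient descent (CAGrad) does so greedily: among updates near the average gradient, it picks the one that is best for the worst-served task. Existing analyses say where such methods converge, but not how much damage they accumulate or how much is unavoidable. We answer both questions for smooth convex losses. Define the cumulative conflict of a run as the sum, over its steps, of the largest increase of any task loss. For many tasks, the least cumulative conflict with which accuracy $\varepsilon$ can be reached in $T\ge16\sqrt{\kappa/\varepsilon}$ steps is
$$\Theta\Big(\log(1/\varepsilon)\big(1+\sqrt{\kappa/T}\big)\Big),$$
where $\kappa$ measures the conditioning of the problem. For $K\ge3$ tasks and a sufficient budget it is $\Theta(\min\{K,\log(1/\varepsilon)\})$. The upper bounds are deterministic, and the lower bounds hold for all randomized first-order methods. In contrast, CAGrad can accumulate conflict $\Omega(\kappa^{1/4})$ on two tasks, for which $O(1)$ is achievable.

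## 1 Introduction

In multi-task learning (MTL), one model is trained on several tasks, usually by minimizing their average loss. A step that lowers the average may raise the loss of a particular task, so a task can be learned and unlearned many times in one run. Many methods modify the update to limit this effect [2, 3, 4, 5].

Liu et al. [1] asked for two properties together: the method should reach the optimum of the average loss, and its trajectory should have little *conflict*, measured by the worst change of a task loss in a step. Their method, CAGrad, minimizes the first-order conflict of each step subject to a constraint that ensures convergence. However, their convergence proof for the average loss uses only that constraint. It applies equally to the most harmful feasible update, and so says nothing about the second property. Recent work also reports that momentum reintroduces the conflicts that gradient manipulation removes [7, 8]. This leaves open how little conflict is possible, and whether low conflict is compatible with acceleration.

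We settle these questions for convex losses by summing the conflict measure of [1] along the trajectory. We give an accelerated method whose cumulative conflict does not depend on the number of tasks, and show that its trade-off between conflict and speed is optimal up to a constant factor. At fixed accuracy and with many tasks, the fastest methods must incur conflict of order $\kappa^{1/4}$, and halving the conflict costs four times as many steps until a logarithmic floor is reached. With few tasks, a second method has conflict $O(K)$ at every accuracy, which is also optimal. CAGrad misses this bound by a polynomial factor.

## 2 Background

We first define the problem and the quantity to be bounded. Then we show that minimizing conflict one step at a time does not control it.

### 2.1 Multi-task Learning and Cumulative Conflict

There are $K\ge2$ losses $L_i:\mathbb R^m\to[0,\infty)$, with average $L_0$ and gradients $g_i$. We write $L=(L_1,\dots,L_K)$. For $b\in\mathbb R^K$, let $\bar b$ be its mean and $|b|_+=\max\{0,b_1,\dots,b_K\}$. Inequalities between vectors are coordinatewise.

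**Assumption.** Each $L_i$ is convex and $H$-smooth, that is, its gradient is $H$-Lipschitz. The average has a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le D$. All task losses are at most $\sigma$ at $\theta_0$ and at $\theta^*$.

Put $\kappa=HD^2/\sigma$ and assume $\kappa\ge1$. After rescaling losses and parameters, we may take $\sigma=H=1$ and $D^2=\kappa$. We do so throughout, so accuracy and conflict are in units of $\sigma$. The dimension $m$ is unrestricted. We write $L_0^*=L_0(\theta^*)$ and $\Lambda=\log(1/\varepsilon)$.

A *method* with budget $T$ visits points $\theta_0,\dots,\theta_T$. It knows $K,\kappa,\varepsilon,T$. It chooses each point using randomness and the values and gradients of all tasks at earlier points, and it may stop early by repeating a point. It *succeeds* if $L_0(\theta_T)-L_0^*\le\varepsilon$.

**Definition (Cumulative conflict).** The cumulative conflict of a run is
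$$\mathcal C=\sum_{t=0}^{T-1}\big|L(\theta_{t+1})-L(\theta_t)\big|_+ .$$
Let $\mathcal C^*(K,\kappa,\varepsilon,T)$ be the infimum of the worst-case value of $\mathbb E\,\mathcal C$, over methods that succeed with probability at least $1/2$ on every instance.

Each summand is the positive part of the conflict in [1, Eq. (2)], multiplied by the step size. Every point at which a loss or gradient is evaluated is charged, including look-ahead points. A method that knew $\theta^*$ could jump there with $\mathcal C\le1$. Note also that $\mathcal C$ bounds the *total forgetting* $\sum_t\max\{0,L_i(\theta_{t+1})-L_i(\theta_t)\}$ of every task $i$.

### 2.2 Prior Attempts and Their Cumulative Conflict

For a constant $c\in[0,1)$, CAGrad takes steps of the form
$$\theta_{t+1}=\theta_t-\alpha_td_t,\qquad\|d_t-g_0(\theta_t)\|\le c\|g_0(\theta_t)\|,\qquad0<\alpha_t\le1/H,\tag{1}$$
with $d_t$ chosen to maximize $\min_i\langle g_i,d_t\rangle$. Gradient descent is the case $c=0$. No rule for choosing $d_t$ keeps the cumulative conflict small.

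**Theorem 1 (Conflict of CAGrad).** Let $c\in[0,1)$, $\kappa\ge10^9/(1-c)^2$ and $\varepsilon\le1/32$. There is a two-task instance in $\mathbb R^2$ on which every successful run of the form (1) takes at least $(1-c)\kappa/10$ steps and has
$$\mathcal C\ge\sqrt{1-c}\;\kappa^{1/4}/140 .$$
The same bound holds for the total forgetting of the first task.

The proof is in Appendix B.1. The instance is a convex valley with a winding floor. Constraint (1) forces the iterates to follow every bend, and each bend trades one task against the other.

## 3 Method

We present a method for any number of tasks in Sec. 3.1 and state its guarantee in Sec. 3.2. Sec. 3.3 improves it when there are few tasks.

### 3.1 Acceleration under a Loss Ceiling

Denote the linearized loss vector at $y$ by
$$\ell_y(z)=\big(L_i(y)+\langle g_i(y),z-y\rangle\big)_{i=1}^K.$$
By convexity, the polyhedron $\{z:\ell_y(z)\le\mathbf 1\}$ contains $\theta^*$. Moving a fraction $\tau$ of the way towards any of its points raises no loss by more than $\tau$, to first order. Moving the same fraction towards $\theta^*$ removes at least a fraction $\tau$ of the optimality gap. So the gap can be halved at a constant price in conflict. Algorithm 1 uses this polyhedron in place of the ball in (1).

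> **Algorithm 1**
>
> **Input:** $\theta_0,\kappa,\varepsilon,T$, and a bound $\Delta\in[\varepsilon,1]$ on $L_0(\theta_0)-L_0^*$. The choice $\Delta=1$ is always valid.
>
> Set $x_0=z_0=\theta_0$, $A_0=\kappa/\Delta$ and $\Gamma=\log(4\Delta/\varepsilon)$.
>
> **For** $t=0,1,\dots$, **while** $A_t<2\kappa/\varepsilon$:
> 1. Set $\tau_t=\min\{2\Gamma/T,\ 1/(2\sqrt{A_t})\}$, $A_{t+1}=A_t/(1-\tau_t)$ and $\gamma_t=\tau_tA_{t+1}$.
> 2. Visit $y_t=(1-\tau_t)x_t+\tau_tz_t$.
> 3. Let $z_{t+1}$ be the projection of $z_t-\gamma_tg_0(y_t)$ onto $\{z:\ell_{y_t}(z)\le\mathbf 1\}$.
> 4. Set $x_{t+1}=(1-\tau_t)x_t+\tau_tz_{t+1}$.
>
> Visit and **return** the last $x_t$.

**Dual Objective.** As in CAGrad, the subproblem has a dual in $K$ variables. With gradients taken at $y_t$ and $g_w=\sum_iw_ig_i$, we have $z_{t+1}=z_t-\gamma_tg_0-g_w$, where $w$ solves
$$\min_{w\ge0}\ \tfrac12\|\gamma_tg_0+g_w\|^2+\langle w,\mathbf 1-\ell_{y_t}(z_t)\rangle .$$

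**Remark.** Steps 2–4 are Nesterov's method with linearized constraints, an update studied by Zhang and Lan [11] for constrained optimization. Here the constraints leave the optimum unchanged and serve only to shape the trajectory. Our contribution to this algorithm is the cap $2\Gamma/T$, which converts spare steps into lower conflict, and the analysis of that conflict.

### 3.2 Convergence Analysis

**Theorem 2 (Any number of tasks).** If $T\ge16\sqrt{\kappa/\varepsilon}$, Algorithm 1 succeeds within $T$ steps and
$$\mathcal C\le\Big(1+14\sqrt{\kappa/T}\Big)\log\frac{4\Delta}{\varepsilon}+3 .$$

The proof is in Appendix A.2. The smallest admissible budget has the classical optimal order for smooth convex minimization [10]. Adding $\kappa$ steps to it brings the conflict down to $O(\Lambda)$.

### 3.3 Few Tasks

Algorithm 1 pays a constant for each halving of the gap. To avoid this, we steer the loss vector towards an estimate of $L(\theta^*)$ whose total movement is bounded.

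Let $\mathcal B$ be the ball of radius $\sqrt\kappa$ around $\theta_0$. At any moment of the run, define
$$\mathcal M=\{(z,b)\in\mathcal B\times[0,1]^K:\ \ell_y(z)\le b\text{ for every point }y\text{ visited so far}\},$$
$$S(v)=\{b:\ \bar b\le v\text{ and }(z,b)\in\mathcal M\text{ for some }z\}.$$
These sets are compact and convex, and $(\theta^*,L(\theta^*))\in\mathcal M$. We write $\operatorname{st}S\in S$ for the $\ell_\infty$ Steiner point of $S$, recalled in Appendix A.3.

Let $J=\lceil\log_{4/3}(1/\varepsilon)\rceil$. For $0\le j<J$, set
$$\delta_j=(3/4)^j,\qquad p_j=\big(1+\min\{j,J-1-j\}\big)^{-2},\qquad\tau_j=\min\Big\{p_j\sqrt{\tfrac{\delta_j}{16\kappa K}},\ \tfrac{p_j^5}{\kappa K}\Big\}.$$

> **Algorithm 2**
>
> Set $x=z=\theta_0$, $\lambda=0$ and $U=L_0(\theta_0)$.
>
> **For** each phase $j=0,\dots,J-1$, set $a=\lambda+\delta_j/2$ and repeat **while** $L_0(x)>a+\delta_j/4$:
> 1. Visit $y=(1-\tau_j)x+\tau_jz$.
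> 2. If $S(a)$ is empty, set $\lambda=a$, revisit $x$ and end the phase. This is a *null step*.
> 3. Set $v=(1-p_j)U+p_ja$ and $q=(1-p_j)\operatorname{st}S(U)+p_j\operatorname{st}S(a)$.
> 4. If this is the first step of the phase, or $\|q-u\|_\infty>p_j^2$, *reset* $u=q$.
> 5. Replace $z$ by its projection onto $Q=\{z':(z',b)\in\mathcal M\text{ for some }b\text{ with }\bar b\le v,\ \|b-u\|_\infty\le p_j^2\}$.
> 6. Replace $x$ by $(1-\tau_j)x+\tau_jz$, visit it, and replace $U$ by $\min\{U,L_0(x)\}$.
>
> **Return** $x$.

The two Steiner points have different roles. The sets $S(U)$ are nested over the whole run, so the first point moves little, but it need not lower the average loss. The second point forces progress, but starts afresh in each phase. Giving it summable weights $p_j$ secures both properties without knowledge of $L_0^*$.

**Theorem 3 (Few tasks).** Let $\varepsilon\le1/3$. Algorithm 2 succeeds with $\mathcal C=O(K)$. Combined with Algorithm 1, it gives a method that succeeds in $O(\sqrt{\kappa/\varepsilon}+\kappa\Lambda^{14})$ steps with
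$$\mathcal C=O(\min\{K,\Lambda\}).$$

The proof is in Appendix A.3. All implied constants in this paper are universal. Theorem 3 counts evaluations of the losses and gradients, and makes no claim about the cost of computing Steiner points.

## 4 Related Work

**MTL Optimization.** MGDA [2, 3], PCGrad [4] and Nash-MTL [5] reduce conflict within a step and are analyzed through Pareto stationarity. CAGrad [1] targets the average loss. Hu et al. [6] give a common analysis of such rules, and Sampaio [9] proves complexity bounds for Pareto stationarity. Zhou et al. [7] and Hattler et al. [8] observe that momentum-based optimizers can undo a conflict-free direction. Continual learning theory bounds the final forgetting when tasks arrive in sequence [21]. We know of no earlier optimal bound on the conflict accumulated during joint training.

**Constrained and Level Methods.** Algorithm 1 uses the update of [11], which builds on Nesterov's minimax method [10]. The phases and nested projections of Algorithm 2 follow level methods [12] and their accelerated form [13].

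**Movement Bounds.** Path lengths of gradient methods in parameter space are studied in [20]. The movement bound for Steiner points comes from nested convex body chasing [14, 15], as does the idea of forcing movement by revealing a cube's coordinates one at a time. Steiner points and related selectors have recently been used to obtain oracle complexity bounds [16, 17]. We apply them in the $K$-dimensional space of losses. A method cannot choose its position in that space directly, so the main work is to make the actual losses track the selected point. Our lower bounds also use two standard devices, local smoothing [18] and randomly hidden directions [19].

## 5 Lower Bounds

We use hard instances to answer three questions.

**Question (1)** Is the floor $\min\{K,\Lambda\}$ necessary, however slowly one moves? (yes)

**Question (2)** Must a fast method incur more conflict than a slow one? (yes, with many tasks)

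**Question (3)** Can a single task be forced to forget an unbounded amount? (yes, as $K$ and $1/\varepsilon$ grow)

**Theorem 4 (Unavoidable conflict).** Let $\varepsilon\le10^{-3}$ and $\kappa\ge\Lambda$.

1. For all $K\ge3$ and all $T$, $\mathcal C^*=\Omega(\min\{K,\Lambda\})$.
2. There is $K_0$, polynomial in $\kappa$ and $1/\varepsilon$, such that $\mathcal C^*=\Omega\big(\Lambda(1+\sqrt{\kappa/T})\big)$ for all $K\ge K_0$ and $T\ge\Lambda$.
3. If $\nu=\min\{K,\Lambda\}$ exceeds a universal constant, every method that succeeds with probability at least $1/2$ has, on some instance, expected largest total forgetting $\Omega(\sqrt{\nu/\log\nu})$.

The proof is in Appendices B.2–B.4. In the instance for part 2, the method must travel along $\Theta(\Lambda)$ hidden directions in turn. Each direction crosses many thresholds, and at each threshold the loss of a hidden task starts to rise. The rise is easy to cancel once it has been seen, but a long step crosses the threshold before seeing it.

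Theorems 2–4 together give the main result.

**Corollary 5 (The price of conflict aversion).** Let $\varepsilon\le10^{-3}$ and $\kappa\ge\Lambda$. For every $T\ge16\sqrt{\kappa/\varepsilon}$,
$$\sup_K\ \mathcal C^*(K,\kappa,\varepsilon,T)=\Theta\Big(\Lambda\big(1+\sqrt{\kappa/T}\big)\Big).$$
For $K\ge3$ and $T\ge C(\sqrt{\kappa/\varepsilon}+\kappa\Lambda^{14})$, with $C$ a universal constant,
$$\mathcal C^*(K,\kappa,\varepsilon,T)=\Theta(\min\{K,\Lambda\}).$$

At the accelerated budget $T\asymp\sqrt{\kappa/\varepsilon}$, the first expression is $\Theta\big(\Lambda(1+(\kappa\varepsilon)^{1/4})\big)$. So with many tasks, full acceleration is compatible with the least possible order of conflict exactly when $\varepsilon=O(1/\kappa)$.

## 6 Conclusion

We determined how much conflict is needed to minimize an average of smooth convex losses: at every budget from the accelerated one upwards when there are many tasks, and for every $K\ge3$ when the budget is sufficient. The optimal methods restrict the linearized losses at a distant target point, whereas restricting the update to a ball around the average gradient can cost a polynomial factor. The results assume convexity, exact gradients and known problem constants, and we have not tested the methods on neural networks. The trade-off for few tasks at small budgets, and the exact order of the forgetting of a single task, remain open.

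## A Algorithm Details

We first record two estimates shared by both algorithms. Then we prove Theorems 2 and 3.

### A.1 Two Estimates

Let $y=(1-\tau)x+\tau z$, $x'=(1-\tau)x+\tau z'$ and $e=\|x'-y\|=\tau\|z'-z\|$. Smoothness gives $L(x')\le\ell_y(x')+\frac{e^2}2\mathbf 1$, and convexity gives $\ell_y(x)\le L(x)$. Hence
$$\ell_y(z')\le b\quad\Longrightarrow\quad L(x')\le(1-\tau)L(x)+\tau b+\tfrac{e^2}{2}\mathbf 1.\tag{2}$$

A nonnegative $1$-smooth function satisfies $\|g_i\|^2\le2L_i$. So if $L_i(x')\le2$, then $|L_i(y)-L_i(x')|\le2e+e^2/2$.

Now suppose that the visited points form a subsequence of $x_0,y_0,x_1,y_1,\dots,x_n$, and that $L(x_t)\le2\cdot\mathbf 1$ for all $t$. Put $e_t=\|x_{t+1}-y_t\|$. Since $|\cdot|_+$ is subadditive,
$$\mathcal C\le\sum_t|L(x_{t+1})-L(x_t)|_++\sum_t(4e_t+e_t^2).\tag{3}$$

### A.2 Proof of Theorem 2

**Accuracy.** Since $A_t\ge\kappa\ge1$, we have $\tau_t\le1/2$, $\tau_t^2\le1/(4\kappa)$ and $\tau_t^2A_{t+1}\le1/2$. Apply (2) with $b=\ell_{y_t}(z_{t+1})$, average over the tasks, and multiply by $A_{t+1}=A_t+\gamma_t$. Using $\ell_{y_t}(\theta^*)\le L(\theta^*)$, we obtain
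$$A_{t+1}L_0(x_{t+1})\le A_tL_0(x_t)+\gamma_tL_0^*+\gamma_t\langle g_0(y_t),z_{t+1}-\theta^*\rangle+\tfrac14\|z_{t+1}-z_t\|^2 .$$
The point $\theta^*$ is feasible in step 3, so the projection inequality gives
$$2\gamma_t\langle g_0(y_t),z_{t+1}-\theta^*\rangle\le\|z_t-\theta^*\|^2-\|z_{t+1}-\theta^*\|^2-\|z_{t+1}-z_t\|^2 .$$
Thus $\Phi_t=A_t(L_0(x_t)-L_0^*)+\frac12\|z_t-\theta^*\|^2$ satisfies $\Phi_{t+1}+\frac14\|z_{t+1}-z_t\|^2\le\Phi_t$. As $\Phi_0\le3\kappa/2$,
$$L_0(x_t)-L_0^*\le\frac{3\kappa}{2A_t},\qquad\sum_t\|z_{t+1}-z_t\|^2\le6\kappa .$$
The returned point therefore has gap at most $\varepsilon$.

**Number of steps.** All $A_t$ are at most $4\kappa/\varepsilon$, and $\tau_t\le\log(A_{t+1}/A_t)$. Hence $\sum_t\tau_t\le\Gamma$, so at most $T/2$ iterations have $\tau_t=2\Gamma/T$. Every other iteration increases $\sqrt{A_t}$ by at least $\tau_t\sqrt{A_t}/2=1/4$, so there are at most $8\sqrt{\kappa/\varepsilon}\le T/2$ of them. A run of $n$ iterations visits $y_0=\theta_0,y_1,\dots,y_{n-1},x_n$, which is $n\le T$ steps.

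**Conflict.** We have $\sum_te_t^2\le6\kappa/(4\kappa)=3/2$. Now (2) with $b=\mathbf 1$ gives $L(x_t)\le2\cdot\mathbf 1$ by induction. Since the losses are nonnegative, it also gives $|L(x_{t+1})-L(x_t)|_+\le\tau_t+e_t^2/2$. By Cauchy–Schwarz,
$$\sum_te_t\le\Big(6\kappa\sum_t\tau_t^2\Big)^{1/2}\le\Gamma\sqrt{12\kappa/T}.$$
Substituting into (3) yields $\mathcal C\le\Gamma+14\Gamma\sqrt{\kappa/T}+9/4$. ∎

### A.3 Proof of Theorem 3

Let $S\subseteq[0,1]^K$ be nonempty, compact and convex, with support function $h_S$. Define $\operatorname{st}S$ as the average of $\nabla h_S$ over the $\ell_1$ unit ball. It lies in $S$, because $\nabla h_S\in S$ almost everywhere. The next lemma is known [14, 15], and we include its short proof.

**Lemma 6.** If $S_0\supseteq S_1\supseteq\cdots$ are such sets, then $\sum_t\|\operatorname{st}S_{t+1}-\operatorname{st}S_t\|_\infty\le K/2$.

*Proof.* Let $\omega$ be uniform on the $\ell_1$ unit sphere. The divergence theorem gives $\operatorname{st}S=K\,\mathbb E[h_S(\omega)\operatorname{sign}\omega]$. So the $t$-th term is at most $K\,\mathbb E[h_{S_t}(\omega)-h_{S_{t+1}}(\omega)]$. The sum telescopes, and $\mathbb E\,h_S(\omega)=\frac12\mathbb E[h_S(\omega)+h_S(-\omega)]\in[0,\frac12]$. ∎

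Algorithm 2 is well defined. Indeed, $L(\theta^*)\in S(U)$. By convexity $q\in S(v)$, so the choice $b=q$ shows that $Q$ is nonempty.

Call a step *regular* if it is not null. In a regular step, let $b_t$ be a vector witnessing $z_{t+1}\in Q$. Then (2) holds with $b=b_t$. In a null step we put $x_{t+1}=x_t$. We will use $\sum_jp_j<4$ and $\sum_j\delta_j\le4$.

**Step 1: the errors in one phase.** We drop the index $j$. Within a phase, the sets $S(U)$ are nested, and so are the sets $S(a)$. By Lemma 6, $q$ moves by at most $K/2$, so there are at most $1+K/(2p^2)$ resets.

Between resets the sets $Q$ are nested. Any point $\zeta$ of the last of them satisfies
$$\|z_{t+1}-\zeta\|^2+\|z_{t+1}-z_t\|^2\le\|z_t-\zeta\|^2 .$$
Hence $\sum\|z_{t+1}-z_t\|^2\le4\kappa$ between resets. A null step has $e_t^2\le4\kappa\tau^2$, since $x,z\in\mathcal B$. On any finite initial part of the phase, therefore,
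$$\sum e_t^2\le4\kappa\tau^2\Big(2+\frac K{2p^2}\Big)\le\frac{8\kappa K\tau^2}{p^2}\le\frac\delta2.\tag{4}$$

**Step 2: progress.** We claim that each phase starts with $\lambda\le L_0^*$ and $L_0(x)\le\lambda+\delta$. This holds for the first phase.

In a regular step, $U\le L_0(x_t)$ and $a<L_0(x_t)-\delta/4$. So $\bar b_t\le v\le L_0(x_t)-p\delta/4$, and (2) gives
$$L_0(x_{t+1})\le L_0(x_t)-\tau p\delta/4+e_t^2/2 .$$
By (4), $L_0(x)\le\lambda+5\delta/4$ throughout the phase. Since $L_0\ge\lambda$, the number $n_j$ of regular steps satisfies
$$n_j\tau_j\le5/p_j.\tag{5}$$
If the phase ends because the loop condition fails, then $L_0(x)\le\lambda+3\delta/4$. If it ends with a null step, then $L_0^*>a$ and $L_0(x)\le a+3\delta/4$. Either way the claim passes to the next phase. The final gap is at most $(3/4)^J\le\varepsilon$.

By (4), $\sum e_t^2\le2$ over the whole run. Since $b_t\le\mathbf 1$, (2) gives $L(x_t)\le2\cdot\mathbf 1$. By (4), (5) and Cauchy–Schwarz, the sum of $e_t$ over one phase is at most
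$$\Big(\frac6{p\tau}\cdot\frac{8\kappa K\tau^2}{p^2}\Big)^{1/2}\le7p .$$
So the second sum in (3) is $O(1)$.

**Step 3: the losses track $u$.** Now let $t$ run over the regular steps of all phases, and write $\tau_t,p_t,q_t,u_t$ for the values used in step $t$.

Over the whole run, $\operatorname{st}S(U)$ moves by at most $K/2$. In phase $j$, the term $p_j\operatorname{st}S(a)$ moves by at most $p_jK/2$. To cross phase boundaries, use $\|q_t-\operatorname{st}S(U)\|_\infty\le p_t$. Thus $q_t$ has total $\ell_\infty$ variation at most $K/2+(K/2+2)\sum_jp_j=O(K)$. The same holds for $u_t$, whose successive values form a subsequence of those of $q_t$.

Inequality (2) is one-sided, so a loss could fall far below its target and later rise again. To bound this effect, consider the slack
$$s_t=(1-\tau_t)L(x_t)+\tau_tb_t+\tfrac{e_t^2}2\mathbf 1-L(x_{t+1})\ \ge\ 0 .$$
Since $\bar b_t\le L_0(x_t)$, we have $\bar s_t\le L_0(x_t)-L_0(x_{t+1})+e_t^2/2$. Hence $\sum_t\|s_t\|_\infty\le K\sum_t\bar s_t\le2K$.

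Put $r_t=\|L(x_t)-u_t\|_\infty$. Then $r_0\le1$ and
$$r_{t+1}\le(1-\tau_t)r_t+\tau_tp_t^2+\tfrac{e_t^2}2+\|s_t\|_\infty+\|u_{t+1}-u_t\|_\infty ,$$
where $u$ is kept unchanged after the last step. By (5), $\sum_t\tau_tp_t^2\le20$. Summing the recursion gives $\sum_t\tau_tr_t=O(K)$. Finally, (2) gives
$$|L(x_{t+1})-L(x_t)|_+\le\tau_t(r_t+p_t^2)+e_t^2/2,$$
so (3) yields $\mathcal C=O(K)$.

**Step 4: the budget.** By (5) and $1/p_j\le(J-j)^2$, the number of steps of Algorithm 2 is at most
$$\sum_j\frac{12}{p_j\tau_j}=O\Big(\sqrt{\kappa K}\sum_j(4/3)^{j/2}(J-j)^4+\kappa KJ^{13}\Big)=O\big(\sqrt{\kappa K/\varepsilon}+\kappa K\Lambda^{13}\big).$$

If $K\ge\Lambda$, use Algorithm 1 alone with $T=\lceil16\sqrt{\kappa/\varepsilon}+\kappa\rceil$. Its conflict is $O(\Lambda)$.

If $K<\Lambda$, first run Algorithm 2 to accuracy $K\varepsilon<1$. From its output, the losses $L/2$ satisfy the normalized assumption with parameter $4\kappa$ and gap bound $\Delta=K\varepsilon/2$. By Theorem 2, Algorithm 1 brings their gap to $\varepsilon/2$ in $O(\sqrt{\kappa/\varepsilon}+\kappa)$ further steps, with conflict $O(\log K)$. ∎

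## B Hard Instance Details

We describe the instances before normalization, all with $\theta_0=0$. Normalizing divides gaps and conflict by $\sigma$, and preserves the form (1).

Let $h(t)$ equal $0$ for $t\le0$, $t^2/2$ on $[0,1]$, and $t-\frac12$ for $t\ge1$. It is convex, nondecreasing, $1$-Lipschitz and $1$-smooth, and $h(t)\ge t-\frac12$ everywhere.

### B.1 Proof of Theorem 1

Put $A=3/(1-c)$, $\rho=\sqrt\kappa\ge10^4A$ and $W=\sqrt{A\rho}\ge100A$. Let $\phi(e)=\max_{|v|\le1}(ve-v^2/16)$. This function is nonnegative and $8$-smooth, with $\phi'(e)=\operatorname{sign}e$ for $|e|\ge1/8$. For $\theta=(x,y)$, define
$$e=y-\sin(x/W),\qquad f=\tfrac12(1-x/\rho)^2+\tfrac A\rho\,\phi(e),\qquad L_{1,2}=f+h(3\pm y).$$

The function $f$ is a maximum over $v$ of functions that are separable, linear in $y$, and have second $x$-derivative at least $\rho^{-2}-A/(\rho W^2)=0$. So $f$ is convex. Its smoothness constant is at most $2/\rho^2+16A/\rho\le1$.

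We have $L_0\ge f+5/2$, with equality for $|y|\le2$. Hence $\theta^*=(\rho,\sin(\rho/W))$ is a minimizer. The assumption holds with $\sigma=4$, $H=2$ and $D^2=2\rho^2$, which gives parameter $\kappa$.

By smoothness, steps of the form (1) never increase $L_0$, as shown in [1, Appendix A.3]. Thus $f\le1/2$ and $|1-x/\rho|\le1$ along the run.

We claim that $|e_t|\le1/4$ for all $t$. If this holds at time $t$, then $g_0=\nabla f$, $\rho\|g_0\|\le A+2$ and $\rho\|d_t\|\le2(A+2)$. The step has length at most $(A+2)/\rho\le1/16$, so it changes $e$ by at most $1/8$. This settles the case $|e_t|\le1/8$.

If $e_t>1/8$, the $y$-component of $\rho d_t$ is at least $A-c(A+2)\ge1$. So $y$ falls by at least $\alpha_t/\rho$, while $\sin(x/W)$ changes by at most $2\alpha_t(A+2)/(\rho W)\le\alpha_t/\rho$. Hence $0\le e_{t+1}\le e_t$. The case $e_t<-1/8$ is symmetric, and the claim follows.

Success requires $f\le4\varepsilon\le1/8$, and hence $x\ge\rho/2$. This takes at least $\rho^2/(2A+4)\ge(1-c)\kappa/10$ steps.

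Consider an integer $k\ge1$ with $(2\pi k+\pi/2)W\le\rho/2$. When $x$ first reaches $(2\pi k-\pi/2)W$, we have $y\le-1/2$. When it first reaches $(2\pi k+\pi/2)W$, we have $y\ge1/2$. Between these times $h(3+y)$ rises by at least $1$. These intervals are disjoint, and $f$ is nonincreasing with total drop at most $1/2$. So the total forgetting of $L_1$ is at least
$$\frac{\rho}{4\pi W}-2\ge\frac{\sqrt{\rho/A}}{20}.$$
Dividing by $\sigma=4$ gives the result. ∎

### B.2 A Function That Reveals One Coordinate at a Time

For $\xi\in\mathbb R^n$ and $1\le j\le n$, define
$$f_j(\xi)=\max\Big\{0,\ \|\xi\|_\infty-1,\ \max_{k\le j}8^{-k}(1-\xi_k)\Big\},\qquad F_j(\xi)=\min_\zeta\ f_j(\zeta)+4\|\zeta-\xi\|^2 ,$$
and put $F=F_n$. These Moreau envelopes are nonnegative, convex and $8$-smooth. Since $f_j$ is $1$-Lipschitz, the minimizing $\zeta$ lies within distance $1/8$ of $\xi$.

**Lemma 7.**

(a) $F(\mathbf 1)=0$, and $F\le1/4$ on $[-1,1]^n$. Projecting onto this cube does not increase $F$.

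(b) If $\min_{k\le j}\xi_k<3/8$, then $F(\xi)\ge8^{-n}/2$, and $F=F_j$ near $\xi$.

(c) $F_j$ is even in each of $\xi_{j+1},\dots,\xi_n$. It does not depend on these coordinates while they all lie in $(-1,1)$.

*Proof.* The statements in (a) hold for $f_n$. They pass to $F$ because $0\le F\le f_n$ and the projection is nonexpansive.

For (b), every $\zeta$ within $1/8$ of $\xi$ has $f_j(\zeta)\ge8^{-j}/2$. So for $l>j$,
$$8^{-l}(1-\zeta_l)\le8^{-j-1}(2+f_j(\zeta))\le f_j(\zeta).$$
Thus $f_n=f_j$ on that ball, and $F(\xi)=F_j(\xi)\ge8^{-n}/2$. The hypothesis of (b) is an open condition, so equality also holds nearby.

In (c), evenness is inherited from $f_j$. Also, $f_j(\zeta)\ge f_j(\zeta_1,\dots,\zeta_j,0,\dots,0)$, with equality when the last $n-j$ coordinates lie in $[-1,1]$. So the minimizing $\zeta$ copies those coordinates from $\xi$. ∎

In the remaining proofs $n\le\Lambda/6$, so $\varepsilon<400^{-n}$. We draw the instance at random and bound the average cost. If a method receives answers that fit no admissible instance, we let it continue arbitrarily.

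### B.3 Proof of Theorem 4, Parts 1 and 3

**Part 1.** Let $n=\min\{\lfloor(K-1)/2\rfloor,\lfloor\Lambda/6\rfloor\}\ge1$, and draw $s\in\{\pm1\}^n$ uniformly. On $\mathbb R^n$, take the $2n$ tasks $h(2\pm\theta^{(j)})$, together with $K-2n$ copies of $F(s_1\theta^{(1)},\dots,s_n\theta^{(n)})$.

Each pair of tasks sums to at least $3$, with equality on the cube. So $\theta^*=s$ is a minimizer. The assumption holds with $\sigma=5/2$, $H=8$ and $D^2=n$, and $16n/5\le\kappa$.

Let $t_0=0$. Let $t_j$ be the first time at which $s_k\theta^{(k)}\ge3/8$ for all $k\le j$, or $\infty$ if there is none. If $t_n=\infty$, Lemma 7(b) shows that the final gap is at least $8^{-n}/(4n+2)>\sigma\varepsilon$. So success forces $t_n<\infty$.

Before time $t_{j-1}$, all answers can be computed from $F_{j-1}$. By Lemma 7(c), the time $t_{j-1}$ and the point $\theta_{t_{j-1}}$ therefore depend only on $s_1,\dots,s_{j-1}$ and the method's randomness. Let $Z_j$ indicate the event that $t_{j-1}<\infty$ and $s_j\theta_{t_{j-1}}^{(j)}\le0$. Then $\mathbb EZ_j\ge\frac12\mathbb P(t_{j-1}<\infty)\ge\frac14$.

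If $Z_j=1$ and $t_j<\infty$, the task $h(2+s_j\theta^{(j)})$ rises by at least $3/8$ between $t_{j-1}$ and $t_j$. These intervals share no step, and at most one $j$ has $t_{j-1}<\infty=t_j$. So $\mathcal C\ge\frac38(\sum_jZ_j-1)$. Since $Z_1=1$, we also have $\mathcal C\ge3/8$ on success. Hence
$$\mathbb E\,\mathcal C\ge\tfrac38\max\{n/4-1,\ 1/2\}\ge n/32 .$$

**Part 3.** Round $n$ down to a power of two, and assume $n\ge32$. Let $a_1,\dots,a_n\in\{\pm1\}^n$ be the rows of a Hadamard matrix, and put $\beta=\sqrt{2n\log(8n)}$. Replace the paired tasks by $h(2\pm u_i)$, where $u_i=\langle a_i,\theta\rangle/\beta$.

By Hoeffding's inequality, $\max_i|\langle a_i,s\rangle|\le\beta$ with probability at least $3/4$. For such $s$, the instance is admissible with the same minimizer and constants. So with probability at least $3/8$, the instance is admissible and the method succeeds.

Given the earlier signs and the method's randomness, the event "$Z_j=1$ or $t_{j-1}=\infty$" has probability at least $1/2$. By Azuma's inequality, fewer than $n/4$ of these events occur with probability at most $e^{-n/8}<1/8$. So with probability at least $1/4$, the instance is admissible, $t_n<\infty$, and $\sum_jZ_j\ge n/4$.

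For any displacement $d$ and coordinate $j$, orthogonality gives $\sum_i|\langle a_i,d\rangle|\ge n|d^{(j)}|$. On the above event, some $u_i$ therefore has total variation at least $3n/(32\beta)$. The function $h(2+u)-h(2-u)$ has slope at least $1$, so one of the two tasks has total variation $V\ge3n/(64\beta)$. This task starts at $3/2$ and stays nonnegative. Its total forgetting is thus at least $(V-3/2)/2$, which is $\Omega(\sqrt{n/\log n})$ for large $n$. ∎

### B.4 Proof of Theorem 4, Part 2

If $T>\kappa/63$, part 1 suffices. Otherwise set
$$n=\lfloor\Lambda/6\rfloor,\quad N=\lceil6T/n\rceil,\quad r=\sqrt{\kappa/(9n)},\quad\eta=N^{-1/2},\quad w=\frac r{4N},\quad\rho=r\sqrt{2n}.$$
Then $N\le7T/n\le r^2$. For $1\le k\le N$, let $\psi_k(x)=\eta w\,h(x/w-k)$. This function is convex, nondecreasing, $\eta$-Lipschitz and $4$-smooth. It vanishes for $x\le kw$, and $\psi_k(x)\ge\eta(x-kw-w/2)$.

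**The instance.** The coordinates form blocks of size $M$, where $M\ge4\cdot8^nr$ is fixed below. There are $n$ *drive blocks*, indexed by $j$, and $nN$ *wall blocks*, indexed by $(j,k)$. In each block, choose one special coordinate uniformly and independently. Call the special coordinates $x_j$ and $y_{jk}$, respectively.

Let $P=nNM$ be the number of coordinates in wall blocks, and let $\mu$ be their mean. For $K\ge3P$, the tasks are:

1. one task $h(2+\theta^{(i)})$ for each wall coordinate $i$, except that the task of $y_{jk}$ is $h(2+y_{jk}+\psi_k(x_j))$;
2. $P$ copies of $h(2-\mu)$;
3. $K-2P$ copies of $F(x/r)+\frac12\max\{0,\|\theta\|-\rho\}^2$.

All are nonnegative, convex and $9$-smooth. Since $h(t)\ge t-\frac12$,
$$KL_0(\theta)\ge3P+G(x),\qquad G(x)=(K-2P)F(x/r)+\sum_{j,k}\psi_k(x_j).$$
For $x\in[-r,r]^n$, equality holds at the point with $y_{jk}=-\psi_k(x_j)$ and all non-special coordinates zero. That point has squared norm at most $nr^2+nN\eta^2r^2=\rho^2$, and all its task losses are at most $2$.

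Projecting $x$ onto $[-r,r]^n$ does not increase $G$, so one of these points minimizes $L_0$. The assumption therefore holds with $\sigma=2$, $H=9$ and $D=\rho$, which gives parameter $\kappa$.

If $\min_jx_j<3r/8$, then Lemma 7 gives
$$L_0(\theta)-L_0^*\ge\frac{G(x)-G(r\mathbf 1)}K\ge\frac{8^{-n}}6-\frac r{3M}\ge\frac{8^{-n}}{12}>\sigma\varepsilon.\tag{6}$$

We will show that $\mathcal C\ge C_0:=n\eta r/8$ with probability at least $1/4$. Say that a run *escapes* if it visits a point of norm greater than $\rho'=\rho+\sqrt{2C_0+1}$. The tasks of the third kind show that an escaping run has $\mathcal C\ge C_0$.

**The special coordinates stay hidden.** Let $t_0=0$, and let $t_j$ be the first time $t\ge t_{j-1}$ with $\min_{l\le j}x_l\ge3r/8$. Drive block $j$ becomes *active* at time $t_{j-1}$. Wall block $(j,k)$ becomes active at the first time $t\ge t_{j-1}$ with $x_j>kw$. Once active, a block stays active.

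Consider an idealized run, stopped just before any escape, whose answers are modified in two ways. The term $\psi_k(x_j)$ is omitted for every inactive wall block. And $F(x/r)$ is replaced by $F_j(x_1/r,\dots,x_j/r,0,\dots,0)$, where $j$ is the number of active drive blocks. In this run, the points visited up to and including the activation of a block are independent of the choice of that block's special coordinate.

Put $\delta=\min\{1,\eta w/4\}$. Let $E$ be the event that, in the idealized run, each special coordinate has absolute value at most $\delta$ at all times up to and including its block's activation. Each visited point has at most $\rho'^2/\delta^2$ coordinates exceeding $\delta$ in absolute value. Hence
$$\mathbb P(E^c)\le\frac{n(N+1)(T+1)\rho'^2}{\delta^2M}.$$
Choose $M$ so that this is at most $1/4$. Since $T\le\kappa$, both $M$ and $K_0=3P$ are bounded by a polynomial in $\kappa$ and $1/\varepsilon$.

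On $E$, the idealized answers equal the true ones. Indeed, an inactive wall block has $x_j\le kw$, either by definition or because $x_j\le\delta\le w$ before time $t_{j-1}$. There both $\psi_k$ and its derivative vanish. The replacement of $F$ is exact by Lemma 7(b) and (c), since $\delta<r$. So on $E$ the two runs coincide until any escape.

With probability at least $1/4$, the event $E$ holds and the method succeeds. By (6), the run then either escapes or has $t_n\le T$. It remains to treat a run with $t_n\le T$ and no escape.

**Counting the conflict.** Fix $j$. For $t_{j-1}\le t\le t_j$, let $k_t$ be the least $k$ for which wall block $(j,k)$ is inactive at time $t$, or $N$ if there is none. This sequence is nondecreasing. It starts at $1$ by $E$, and ends at $N$ because $3r/8>Nw$.

Suppose that $k_{t+1}>k_t=k$. Block $(j,k)$ is inactive at time $t$, so $\psi_k(x_j)=0$ at that time, and $|y_{jk}|\le\delta$ at both times $t$ and $t+1$. Block $(j,k_{t+1}-1)$ becomes active at time $t+1$, so then $x_j>(k_{t+1}-1)w$. At both times, the task of $y_{jk}$ is in the linear range of $h$. It therefore rises by at least
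$$\eta w\,(k_{t+1}-k_t-\tfrac32)-2\delta\ \ge\ \eta w\,(k_{t+1}-k_t-2).$$
When $k_{t+1}=k_t$, the right side is negative, so it is still a lower bound on the conflict of the step.

Sum over $t_{j-1}\le t<t_j$ and over $j$. Using $n+2T\le nN/2$, we obtain
$$\mathcal C\ge\eta w\big(n(N-1)-2T\big)\ge\frac{\eta wnN}2=C_0\ge\frac n8\sqrt{\frac\kappa{63T}} .$$
Hence $\mathbb E\,\mathcal C\ge C_0/4=\Omega(\Lambda\sqrt{\kappa/T})$. Since $\kappa/T\ge63$, this proves part 2. ∎
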